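\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\e}{\epsilon}
\newcommand{\be}{\mathbf{e}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{An inertial proximal-gradient algorithm with two Tikhonov terms and linearly growing parameters:\\ a sharp Zygmund condition for convergence in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} L\'aszl\'o's inertial proximal-gradient algorithm for convex composite minimization has two Tikhonov terms. One is governed by the slack in Nesterov's inequality for a sequence $(t_k)$, the other by a non-increasing sequence $(\e_k)$. We study it with stepsize $s<1/L$ when $t_k/k\to a\in(0,\frac12)$ and $k^2\e_k$ has a finite limit, a regime in which the values converge at the optimal rate $\OO(k^{-2})$. We prove that, in an infinite-dimensional Hilbert space, the iterates converge strongly to the minimum norm minimizer of every problem if and only if the second differences of $(t_k)$ satisfy a mean-square Zygmund condition on the scales from $\sqrt k$ upward. For every sequence violating the condition we construct a Lipschitz convex function on which the iterates do not converge even weakly and the rate is not $o(k^{-2})$. In particular, every admissible $t_k=ak+o(\sqrt k)$ guarantees convergence, but $t_k=1+ak+b\sqrt k\sin\sqrt k$ does not, however small $b>0$ is. For $\e_k=c/k^p$ with $0<p<2$ the Zygmund condition is not needed.

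\section{Introduction}

Let $\HH$ be a real Hilbert space. We are concerned with the problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\HH}F(x),\qquad F=f+g,
\end{equation}
where $f:\HH\to\R\cup\{+\infty\}$ is proper, convex and lower semi-continuous, $g:\HH\to\R$ is convex with an $L$-Lipschitz gradient, and $\argmin F\ne\emptyset$. The minimizer of least norm is denoted by $x^*$. Take a sequence $(t_k)_{k\ge0}$ such that
\begin{equation}\label{T}\tag{T}
t_0=1,\qquad t_{k-1}<t_k<\frac{1+\sqrt{1+4t_{k-1}^2}}{2}\quad(k\ge1),
\end{equation}
and put
$$\alpha_k=\frac{t_{k-1}^2-t_k^2+t_k}{t_{k-1}^2},\qquad \beta_k=\frac{(t_k-1)(t_{k-1}-1)}{t_{k-1}^2}.$$
Let $0<s<1/L$ and let $(\e_k)$ be non-negative and non-increasing, with limit $0$. The algorithm of L\'aszl\'o \cite{L} starts from $x_0,x_1\in\HH$ and computes, for $k\ge1$,
\begin{equation}\label{alg}\tag{TIREPROG}
\left\{\begin{array}{l}
y_k=x_k+\beta_k(x_k-x_{k-1})-\dfrac{\alpha_k}{t_k}x_k,\\[2mm]
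x_{k+1}=\prox_{sf}\big(y_k-s\nabla g(y_k)-s\e_ky_k\big).
\end{array}\right.
\end{equation}
We assume throughout that $(t_k)$ grows linearly:
\begin{equation}\label{A}\tag{A}
\lim_{k\to\infty}\frac{t_k}{k}=a\in\left(0,\tfrac12\right).
\end{equation}

\subsection{Motivation and related works}

There are two general results in \cite{L}. The first, \cite[Theorem 4]{L}, gives $x_k\to x^*$ and $F(x_k)-\min F=\OO(\e_k)$. Its hypotheses include $t_k^2\e_k\to+\infty$, so this rate falls short of the rate $\OO(t_k^{-2})$ of FISTA \cite{BT}. The second, \cite[Theorem 6]{L}, recovers the rate of FISTA for smaller $\e_k$ but says nothing about the iterates. Similar gaps occur in \cite{ACCR,AL,KL,AHN}.

For algorithms with one Tikhonov term and explicit coefficients, the gap has recently been closed. Shehu \cite{Sh} and Li, He and Xiao \cite{LHX} obtain both the optimal rate and strong convergence to $x^*$, with a Tikhonov parameter of order $c/k^2$ and an inertial parameter of the type $1-\alpha/k$, $\alpha>3$. It is then natural to expect that strong convergence can also be added to the conclusions of \cite[Theorem 6]{L}, at least under \eqref{A}.

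We show that it cannot, and we determine for which sequences it can. The obstruction comes from the first Tikhonov coefficient, which contains the \emph{increment} of $(t_k)$:
$$\frac{\alpha_k}{t_k}=\frac{1-2(t_k-t_{k-1})+o(1)}{t_k^2}.$$
Condition \eqref{T} allows the increments to oscillate. If $x^*\ne0$, the iterates are then subject to an oscillating force of size $k^{-2}$. A suitable objective function can draw energy from this force, much as in the Fermi--Ulam model of acceleration \cite{U}.

Several of our tools come from elsewhere. The energy in Section \ref{sec-conv} is that of \cite{L}, with $x^*$ in place of the minimizer of the regularized function. The use of the projection property of $x^*$ follows \cite{CPS,LHX}. Bounding a reaction force by testing it against a fixed point is classical for second order inclusions \cite{Sc}. Defining a convex function through prescribed subgradients goes back to \cite{R} and underlies performance estimation \cite{THG}, and adding a fast helix in spare dimensions recalls Nash's construction \cite{N}. To our knowledge, the criterion itself, the orthogonality between time scales that gives its sufficiency, and the construction that gives its necessity are new.

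\subsection{On condition (Z) and a model result}

For a sequence $(u_k)$ write $\Delta_mu_k=u_{k+m}-2u_k+u_{k-m}$. Our condition is
\begin{equation}\label{Z}\tag{Z}
Z_N:=\max_{1\le m\le N}\ \frac1N\sum_{k=N}^{2N}\left(\frac{\Delta_mt_k}{m+\sqrt N}\right)^2\longrightarrow0\quad\mbox{as }N\to\infty.
\end{equation}
This is a mean-square form of Zygmund's smoothness condition $\Delta_mt=o(m)$, see \cite{Zy}. It ignores the scales $m=o(\sqrt N)$, on which oscillations are damped by the discretization itself.

\begin{theorem}\label{tmain}
Assume \eqref{T} and \eqref{A}, and let $k^2\e_k$ have a finite limit. Let $\HH$ be infinite-dimensional and fix $s>0$. In the following statements, ``always'' means for every problem \eqref{P} with $L<1/s$ and all starting points of \eqref{alg}. The statements are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{Z} holds.
\item[(ii)] The sequence $(x_k)$ always converges strongly to $x^*$.
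\item[(iii)] The sequence $(x_k)$ always converges weakly.
\item[(iv)] One always has $F(x_k)-\min F=o(k^{-2})$.
\end{enumerate}
\end{theorem}

The following model result displays two thresholds, one for $\e_k$ and one for $t_k$.

\begin{theorem}\label{tmodel}
Let $0<a<\frac12$, $0<b<\min(a,\frac12-a)$, $0<r<1$ and $c,p>0$. Take
$$t_k=1+ak+bk^r\sin\big(k^{1-r}\big),\qquad \e_k=\frac{c}{k^p}.$$
Then \eqref{T} and \eqref{A} hold, and we have the following alternative.
\begin{enumerate}
\item[(i)] If $p<2$ or $r<\frac12$, then for every problem \eqref{P}, every $0<s<1/L$ and all starting points, $x_k\to x^*$ strongly and $F(x_k)-\min F=o(k^{-\min(p,2)})$.
\item[(ii)] If $p\ge2$, $r\ge\frac12$ and $\HH$ is infinite-dimensional, then for every $s>0$ there are a problem \eqref{P} with $g=0$ and starting points for which $(x_k)$ does not converge weakly and $\limsup_{k\to\infty} k^2(F(x_k)-\min F)>0$.
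\end{enumerate}
\end{theorem}

\begin{remark}
The parameters in Theorem \ref{tmodel}(ii) satisfy hypothesis (a) of \cite[Theorem 6]{L}, because $k\alpha_k$ stays between two positive constants. So in that theorem $\OO$ cannot be replaced by $o$, and not even weak convergence can be added. For the same $(t_k)$, FISTA without Tikhonov terms converges weakly with the rate $o(k^{-2})$, see \cite{AC}.
\end{remark}

\subsection{The outline of the paper}

Section \ref{sec-conv} proves that \eqref{Z} is sufficient and Section \ref{sec-div} proves that it is necessary. Together they give Theorem \ref{tmain}. Section \ref{sec-part} treats particular sequences and proves Theorem \ref{tmodel}, and Section \ref{sec-concl} lists what remains open. Three auxiliary lemmas are proved in the Appendix.

\section{Strong convergence and fast rates}\label{sec-conv}

Put $d_k=t_k-t_{k-1}$. Condition \eqref{T} says that $0<d_k(t_k+t_{k-1})<t_k$. Hence $0<d_k<1$, $0<\alpha_k<1$, and
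\begin{equation}\label{basic}
1-\alpha_k=\frac{t_k^2}{t_{k-1}^2}\Big(1-\frac1{t_k}\Big),\qquad |\Delta_mt_k|\le m,\qquad |\Delta_mt_{k+1}-\Delta_mt_k|\le2.
\end{equation}
Under \eqref{A} we also have
\begin{equation}\label{asym}
(t_{k-1}-1)\alpha_k=1-2d_k+\OO(k^{-1}),\qquad k(1-\beta_k)=\frac{2-d_k}{a}+o(1).
\end{equation}
We write $v_k=x_k-x_{k-1}$ and, as in \cite{L}, $\eta_k=x_k+(t_{k-1}-1)v_k$. Since $t_k\beta_k=(1-\alpha_k)(t_{k-1}-1)$,
\begin{equation}\label{eta}
t_kx_{k+1}-(t_k-1)x_k=\eta_{k+1},\qquad t_ky_k-(t_k-1)x_k=(1-\alpha_k)\eta_k.
\end{equation}

\begin{theorem}\label{tconv}
Assume \eqref{T}, \eqref{A} and $0<s<1/L$, and let $(x_k)$ be generated by \eqref{alg}.
\begin{enumerate}
\item[(i)] If $k^2\e_k$ is eventually non-decreasing and tends to $+\infty$, then $x_k\to x^*$ strongly and $F(x_k)-\min F=o(\e_k)$.
\item[(ii)] If $k^2\e_k$ is bounded, then $F(x_k)-\min F=\OO(k^{-2})$. If moreover \eqref{Z} holds, then $x_k\to x^*$ strongly, $F(x_k)-\min F=o(k^{-2})$ and $\|x_k-x_{k-1}\|=o(k^{-1})$.
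\end{enumerate}
\end{theorem}

\begin{proof}
{\bf I. Lyapunov analysis.} Let $F_k=F+\frac{\e_k}2\|\cdot\|^2$. There is $\vartheta>0$ such that $s(L+\e_k)\le1-\vartheta$ for all large $k$, and we consider only such $k\ge2$. The proximal-gradient inequality, see \cite[Lemma 13]{L}, gives for all $x\in\HH$
\begin{equation}\label{pg}
2s\big(F_k(x_{k+1})-F_k(x)\big)\le\|y_k-x\|^2-\|x_{k+1}-x\|^2-\vartheta\|x_{k+1}-y_k\|^2.
\end{equation}
Set $w_k=\<x^*,x_k-x^*\>$, $\omega_k=\max(\|x^*\|^2-\|x_k\|^2,0)$ and
\begin{align}\label{E}
E_k&=2st_{k-1}^2\big(F_k(x_k)-F_k(x^*)\big)+\|\eta_k-x^*\|^2\\
\nonumber&=2st_{k-1}^2\big(F(x_k)-\min F\big)+st_{k-1}^2\e_k\big(\|x_k-x^*\|^2+2w_k\big)+\|\eta_k-x^*\|^2.
\end{align}
Take $x=(1-t_k^{-1})x_k+t_k^{-1}x^*$ in \eqref{pg} and multiply by $t_k^2$. Use the convexity of $F_k$, the relations \eqref{basic} and \eqref{eta}, and the identity
$$\|(1-\alpha)\eta-x^*\|^2=(1-\alpha)\|\eta-x^*\|^2+\alpha\|x^*\|^2-\alpha(1-\alpha)\|\eta\|^2.$$
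After passing from $F_k$ to $F_{k+1}$ on the left, we get
\begin{align}\label{Ly}
E_{k+1}+\vartheta t_k^2\|x_{k+1}-y_k\|^2\le{}&(1-\alpha_k)E_k+\alpha_k\big(\|x^*\|^2-(1-\alpha_k)\|\eta_k\|^2\big)\\
\nonumber&+st_k^2(\e_k-\e_{k+1})\omega_{k+1}.
\end{align}

{\bf II. First estimates.} Let $\Lambda_k=k^2\e_k$ in case (i) and $\Lambda_k=1$ in case (ii). We have
\begin{equation}\label{sums}
\sum_{k=N}^{2N}\alpha_k=\OO(1),\qquad \sum_{k=N}^{2N}t_k^2(\e_k-\e_{k+1})\le t_{2N}^2\e_N=\OO(\Lambda_N).
\end{equation}
So \eqref{Ly} and Lemma \ref{lrec} give $E_k\le C\Lambda_k$. In case (i), \eqref{E} shows that $(x_k)$ is bounded. In case (ii) it shows that $(\eta_k)$ is bounded, and then so is $(x_k)$, since $x_{k+1}$ is a convex combination of $x_k$ and $\eta_{k+1}$. In both cases $F(x_k)\to\min F$, so all weak cluster points of $(x_k)$ lie in $\argmin F$. As $x^*$ is the projection of $0$ onto this set,
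\begin{equation}\label{w}
\liminf_{k\to\infty}w_k\ge0,\qquad\lim_{k\to\infty}\omega_k=0.
\end{equation}
In case (i), a second application of Lemma \ref{lrec} now gives $\limsup E_k/\Lambda_k\le0$. Together with \eqref{E} and \eqref{w}, this proves (i).

From now on $k^2\e_k$ is bounded. Then $(E_k)$ is bounded, $F(x_k)-\min F=\OO(k^{-2})$ and $\|v_k\|=\OO(k^{-1})$. Consequently $x_{k+1}-y_k=v_{k+1}-v_k+\OO(k^{-2})$, and summing \eqref{Ly} yields
\begin{equation}\label{diss}
\sum_{k=N}^{2N}\|v_{k+1}-v_k\|^2=\OO(N^{-2}).
\end{equation}

{\bf III. The variation of the velocity along chords.} Let $i,k\in[N,2N]$ and take $x=x_i$ in \eqref{pg}. The left hand side is at least $-CN^{-2}$. The right hand side is at most
$$\<y_k-x_{k+1},y_k+x_{k+1}-2x_i\>=2\<v_k-v_{k+1},x_k-x_i\>+\OO(N^{-2}).$$
Thus each of the numbers $\<v_k-v_{k+1},x_k-x_i\>$ is at least $-CN^{-2}$. Their sum over $k\in[N,2N]$ equals
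$$\<v_N,x_N-x_i\>-\<v_{2N+1},x_{2N}-x_i\>+\sum_{k=N+1}^{2N}\|v_k\|^2=\OO(N^{-1}),$$
so the sum of their absolute values is $\OO(N^{-1})$ as well. Using this for two indices $i$ and $j$, we obtain
\begin{equation}\label{tv}
\sum_{k=N}^{2N}|\<v_{k+1}-v_k,x_i-x_j\>|\le\frac CN\qquad\mbox{for all }i,j\in[N,2N].
\end{equation}
Assume now \eqref{Z}. By \eqref{diss} and \eqref{tv}, Lemma \ref{lhaar} applies and gives
\begin{equation}\label{work}
\max_{N\le i\le j\le2N}\Big\|\sum_{k=i+1}^{j}(d_k-a)v_k\Big\|\longrightarrow0\quad\mbox{as }N\to\infty.
\end{equation}

{\bf IV. Strong convergence and rates.} We have $w_k-w_{k-1}=\<x^*,v_k\>=\OO(k^{-1})$ and
$$\|x^*\|^2-\|\eta_k\|^2\le-2\<x^*,\eta_k-x^*\>=-2w_k-2(t_{k-1}-1)(w_k-w_{k-1}).$$
By \eqref{Ly} and \eqref{asym}, the sequence $\widetilde E_k=E_k+2(1-2a)w_{k-1}$ therefore satisfies
$$\widetilde E_{k+1}\le(1-\alpha_k)\widetilde E_k-4a\alpha_kw_k+4(d_k-a)\<x^*,v_k\>+st_k^2(\e_k-\e_{k+1})\omega_{k+1}+\OO(k^{-2}).$$
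In view of \eqref{sums}, \eqref{w} and \eqref{work}, Lemma \ref{lrec} gives $\limsup\widetilde E_k\le0$. Then \eqref{E} and \eqref{w} imply that $k^2(F(x_k)-\min F)\to0$ and $\eta_k\to x^*$. Since $x_{k+1}=(1-t_k^{-1})x_k+t_k^{-1}\eta_{k+1}$ and $\sum t_k^{-1}=+\infty$, we get $x_k\to x^*$. Finally, $(t_{k-1}-1)v_k=\eta_k-x_k\to0$.
\end{proof}

\section{Divergence when condition (Z) fails}\label{sec-div}

\begin{theorem}\label{tdiv}
Assume \eqref{T} and \eqref{A}, let $s>0$, and let $\lambda=\lim_{k\to\infty} sk^2\e_k$ exist and be finite. Suppose that \eqref{Z} fails and that $\HH$ is infinite-dimensional. Then there are a Lipschitz continuous convex function $f:\HH\to\R$ with $\argmin f\neq\emptyset$ and points $x_0,x_1$ such that the sequence generated by \eqref{alg} with $g=0$ does not converge weakly, and
$$\limsup_{k\to\infty}k^2(f(x_k)-\min f)>0.$$
\end{theorem}

We shall choose the iterates first and the function afterwards. Define $\gamma_k$ and $\mu_k$ by $1-\gamma_k=(1-s\e_k)\beta_k$ and $1-\mu_k=(1-s\e_k)(1-\alpha_k/t_k)$. Then $\mu_k>0$ and, by \eqref{asym},
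\begin{equation}\label{gm}
k\gamma_k=\frac{2-d_k}a+o(1),\qquad k^2\mu_k=\frac{1-2d_k}{a^2}+\lambda+o(1).
\end{equation}
To any sequence $(x_k)_{k\ge0}$ we associate the vectors
\begin{equation}\label{xi}
\xi_{k+1}=(1-s\e_k)y_k-x_{k+1}=v_k-v_{k+1}-\gamma_kv_k-\mu_kx_k\qquad(k\ge1).
\end{equation}
The sequence is generated by \eqref{alg} with $g=0$ exactly when $\xi_k\in s\partial f(x_k)$ for all $k\ge2$.

A \emph{configuration} consists of a sequence $(x_k)_{k\ge0}$ in a Hilbert space, a further point $x_\infty$, and real values $(\phi_k)_{k\ge2}$. The point $x_\infty$ will be a minimizer and need not be a limit. We put $\phi_\infty=0$, $\xi_\infty=0$ and
$$Q_{j,k}=\phi_j-\phi_k-\<\xi_k,x_j-x_k\>,\qquad j,k\in\{2,3,\dots,\infty\}.$$
Our aim is to make all $Q_{j,k}$ non-negative. These numbers add under orthogonal sums of configurations. They are multiplied by $c^2$ when the points are multiplied by $c$ and the values by $c^2$.

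The next lemma is the core of the construction. It produces a sequence that starts at rest, travels a fixed distance and returns to rest, while violating the inequalities $Q_{j,k}\ge0$ by arbitrarily little. Let $\mathcal K=\R^2\oplus L^2(\R)$ and let $\be_1,\be_2$ be the standard basis of $\R^2$.

\begin{lemma}\label{lexc}
Under the hypotheses of Theorem \ref{tdiv} there is $\zeta>0$ with the following property. Put $S=\{\be_1+z\be_2:0\le z\le\zeta\}$. For every $\nu>0$ there are an interval $J=\{k_-,\dots,k_+\}$, with $k_-$ as large as we please, and a configuration in $\mathcal K$ with $x_\infty=\be_1$, such that:
\begin{enumerate}
\item[(a)] $x_k=\be_1$, $\phi_k=0$ and $\xi_k=-\mu_{k-1}\be_1$ for finite $k\notin J$;
\item[(b)] $\|\xi_k\|\le\nu$ and $\dist(x_k,S)\le\nu$ for $k\in J$;
\item[(c)] $Q_{j,k}\ge-\nu k_+^{-3}|\hat\jmath-\hat k|$ for all $j,k$, where $\hat k=\min(\max(k,k_-),k_+)$;
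\item[(d)] $\phi_k+\<\xi_k,x-x_k\>\le\nu k_+^{-2}$ for $k\in J$ and $x\in S$;
\item[(e)] $\<x_k,\be_2\>=\zeta$ and $k^2\phi_k\ge\zeta^2$ for some $k\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first coordinate will oscillate in phase with $d_k$ and gain energy. A helix in $L^2(\R)$ will store this energy and keep the $Q_{j,k}$ positive. The second coordinate will make the excursion.

\medskip
{\bf I. The resonant scale.} Since \eqref{Z} fails, there are $\delta>0$, an infinite set of integers $N$, and integers $m=m(N)\in[1,N]$ with
$$\frac1N\sum_{k=N}^{2N}(\Delta_mt_k)^2\ge\delta^2(m+\sqrt N)^2.$$
All limits below are taken along this set, and $N$ is always large. By \eqref{basic}, $m\ge\delta\sqrt N/2$. By \eqref{A}, $\Delta_mt_k=o(N)$ uniformly for $k\in[N,2N]$, so $m=o(N)$.

Let $D_k=\Delta_mt_k/m$. Fix a smooth $\chi:\R\to[0,1]$ with compact support in $(1,2)$ such that $\frac1N\sum_k\chi(k/N)D_k^2\ge\delta^2/2$. Put $G_k=\chi(k/N)D_k$, extended by zero, and
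$$P_k=\frac1{m^2}\sum_{|i|<m}(m-|i|)G_{k+i},\qquad W_k=m(P_{k-1}-P_k)=\frac1m\sum_{i=1}^m(G_{k-i}-G_{k+i-1}).$$
By \eqref{basic}, $|G_k|\le1$ and $|G_{k+1}-G_k|\le3/m$. Also $W_{k+1}-W_k=-\Delta_mG_k/m$. Hence
\begin{equation}\label{W}
|P_k|\le1,\qquad|W_k|\le2,\qquad|W_{k+1}-W_k|\le\frac4m,\qquad|\Delta_1W_k|\le\frac{12}{m^2},
\end{equation}
and $P_k=W_k=0$ unless $N<k<2N$. Exchanging the order of summation gives $\sum_kd_kW_k=\sum_kG_kD_k$. The same identity for truncations of $(G_k)$ gives the first of the following relations, and telescoping gives the second. Both are uniform in $j$.
\begin{equation}\label{corr}
\sum_{k\le j}d_kW_k=\sum_{k\le j}\chi(k/N)D_k^2+\OO(m),\qquad\sum_{k\le j}W_k=\OO(m).
\end{equation}

{\bf II. The amplitude.} The symbol $C_0\ge1$ denotes constants that depend only on $a$ and $\lambda$. Finitely many of them occur below. Using the largest, we fix $\kappa,\theta>0$ such that
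$$C_0\kappa^2\le\tfrac1{15},\qquad C_0\theta^2\le\tfrac12,\qquad\theta\le\tfrac\delta2.$$
Let $n=\lfloor\theta\sqrt N\rfloor$, so that $n\le m$. Fix a smooth $\psi:\R\to[0,1]$ with compact support in $(2,3)$ and equal to $1$ near $\frac52$.

With $k=\lceil N\tau\rceil$, the following functions of $\tau\in[\frac14,\infty)$ are bounded uniformly in $N$. Passing to a subsequence, we may assume that they converge weak-star in $L^\infty$:
\begin{align*}
-N^2\mu_kW_k&\rightharpoonup\mathfrak p,\\
3\theta^{-2}+N\gamma_k(1+\kappa^2W_k^2)+\tfrac14\kappa^2N(W_{k+1}-W_{k-1})^2&\rightharpoonup\mathfrak q,\\
N\gamma_k\psi'(\tau)^2+N^2\mu_k\psi(\tau)\psi'(\tau)&\rightharpoonup\mathfrak r.
\end{align*}
Here $\mathfrak q\ge2$, and $\mathfrak r$ vanishes outside $[2,3]$. By \eqref{gm} and \eqref{corr}, $\mathfrak p$ is also the weak-star limit of $2(a\tau)^{-2}\chi(\tau)D_k^2$. So $\mathfrak p\ge0$, $\mathfrak p$ vanishes outside $[1,2]$, and $\int\mathfrak p>0$.

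For a small $\sigma\in(0,1)$, define $A^\circ$ by $A^\circ(\frac34)=\sigma$ and
\begin{equation}\label{ode}
\big((A^\circ)^2\big)'=\kappa\mathfrak pA^\circ-\mathfrak q(A^\circ)^2-\zeta^2\mathfrak r.
\end{equation}
On $[\frac34,2]$ this is the linear equation $2(A^\circ)'=\kappa\mathfrak p-\mathfrak qA^\circ$. Thus $A^\circ$ is positive there, and $A^\circ(2)$ has a positive lower bound \emph{independent of $\sigma$}. On $[2,\infty)$ the equation is linear in $(A^\circ)^2$. So there is $c_1>0$ such that $A^\circ\ge2c_1$ on $[2,3]$ for all $\sigma$ and all sufficiently small $\zeta$. We fix such a $\zeta>0$, with
\begin{equation}\label{zeta}
\zeta\max(1+|\psi'|+|\psi''|)\le\kappa c_1.
\end{equation}

From here on, $C$ and the constants in $\OO(\cdot)$ are independent of $\sigma$ and $N$. Estimates hold for $N$ large in terms of $\sigma$, and $o(\cdot)$ refers to $N\to\infty$ with $\sigma$ fixed.

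We have $|(A^\circ)'|\le C$, $0<A^\circ(\tau)\le Ce^{-\tau}$, and $A^\circ\le\sigma$ on $[\frac34,1]$. Let $T=4+\lceil\log(1/\sigma)\rceil$. Redefine $A^\circ$ outside $[\frac34,T]$ so that it is continuous, affine on $[\frac12,\frac34]$ and on $[T,T+1]$, and zero elsewhere. For a function $A$ write
$$H_A(\tau)=\int_{1/4}^\tau\big(\kappa\mathfrak pA-\mathfrak qA^2-\zeta^2\mathfrak r\big).$$
By \eqref{ode}, the function $\Theta=H_{A^\circ}-(A^\circ)^2$ varies only on the two affine pieces. Hence $|\Theta|\le C\sigma$ and $|\Theta'|\le C\sigma$.

Let $2A_*>0$ be the minimum of $A^\circ$ on $[\frac34,T+\frac18]$. A sufficiently fine mollification $A\ge0$ of $A^\circ$ is smooth, is supported in $[\frac38,T+2]$, and satisfies $A+|A'|\le C$ as well as
\begin{gather}
\label{Aprop}A\ge A_*\mbox{ on }[\tfrac34,T+\tfrac18],\qquad A\ge c_1\mbox{ on }[2,3],\qquad A\le C\sigma\mbox{ outside }(\tfrac78,T),\\
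\label{HA}|H_A-A^2-\Theta|\le\sigma':=\min(\sigma,A_*^2/30).
\end{gather}

{\bf III. The configuration.} Let $\Gamma(u)\in L^2(\R)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-u)^2}$. Then $\<\Gamma(u),\Gamma(u')\>=K(u-u')$ with $K(u)=e^{-u^2/2}$. All derivatives of $\Gamma$ are bounded, $\|\Gamma'\|^2=1$, $\|\Gamma''\|^2=3$ and $\<\Gamma',\Gamma''\>=0$. From $K''=(u^2-1)K$ and $K^{(4)}=(u^4-6u^2+3)K$ we get
\begin{equation}\label{K}
K''\ge-1\mbox{ on }\R,\qquad K''(u)\ge-\tfrac23\mbox{ for }|u|\ge\tfrac12,\qquad K^{(4)}(u)\ge1\mbox{ for }|u|\le\tfrac12.
\end{equation}

We also need a term that absorbs the oscillations of $\mu_k$ below the scale $n$. Let $\tilde\mu_k=\mu_k$ for $N/2\le k\le(T+1)N$ and $\tilde\mu_k=0$ otherwise, and put
$$R_k=\sum_{|i|\le n}\frac{(n-|i|)(n-|i|+1)}{2(2n+1)}\,\tilde\mu_{k+i}.$$
Then $0\le R_k=\OO(N^{-1})$, $R_k-R_{k-1}=\OO(N^{-3/2})$, and
\begin{equation}\label{R}
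\Delta_1R_k+\tilde\mu_k=\bar\mu_k:=\frac1{2n+1}\sum_{|i|\le n}\tilde\mu_{k+i},\qquad\bar\mu_k-\bar\mu_{k-1}=o(N^{-2}).
\end{equation}

Let $k_-=\lceil N/4\rceil$, $k_+=(T+3)N$ and $A_k=A(k/N)$. Define
$$x_k=\Big(1+\frac{\kappa m}NA_k(1-P_k)+R_k,\quad\zeta\psi(k/N),\quad\frac nNA_k\Gamma(k/n)\Big)\in\mathcal K.$$
We denote the three components by upper indices. Note that $x_k^{(1)}\ge1$. The product rule for differences and \eqref{W} give, uniformly for $k\in J$,
\begin{equation}\label{vel}
\begin{aligned}
Nv_k^{(1)}&=\kappa A_kW_k+o(1),&v_{k+1}^{(1)}-v_k^{(1)}&=\frac{\kappa A_k}N(W_{k+1}-W_k)+\OO(N^{-2}),\\
Nv_k^{(2)}&=\zeta\psi'(k/N)+o(1),&v_{k+1}^{(2)}-v_k^{(2)}&=\OO(N^{-2}),\\
Nv_k^{(3)}&=A_k\Gamma'(k/n)+\OO(N^{-1/2}),\quad&v_{k+1}^{(3)}-v_k^{(3)}&=\frac{A_k}{Nn}\Gamma''(k/n)+\OO(N^{-2}).
\end{aligned}
\end{equation}
On $J$ we have $0\le N\gamma_k\le C_0$ and $N^2\mu_k\le C_0$. So \eqref{xi}, \eqref{zeta} and \eqref{Aprop} yield
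\begin{equation}\label{force}
|\xi_k^{(1)}|\le\frac{4\kappa A_k}{Nm}+\OO(N^{-2}),\qquad|\xi_k^{(2)}|\le\frac{C_0\kappa A_k}{N^2},\qquad\xi_k^{(3)}=-\frac{A_k}{Nn}\Gamma''(k/n)+\OO(N^{-2}).
\end{equation}
Moreover, $\xi_k^{(2)}=0$ unless $k/N\in[2,3]$.

For the moment we define the values by the trapezoidal rule,
$$\phi_2=0,\qquad\phi_{k+1}-\phi_k=\tfrac12\<\xi_k+\xi_{k+1},v_{k+1}\>.$$
Put $b_k=\gamma_kv_k+\mu_kx_k$, which is $\OO(N^{-2})$ on $J$. By \eqref{xi},
$$\phi_{k+1}-\phi_k=\tfrac14\big(\|v_{k-1}\|^2-\|v_{k+1}\|^2-\|v_{k+1}-v_{k-1}\|^2\big)-\tfrac12\<b_{k-1}+b_k,v_{k+1}\>.$$
Since $v_{k+1}-v_k=o(N^{-1})$, summation gives
$$\phi_k=-\tfrac12\|v_k\|^2-\sum_{i=k_-}^{k-1}\Big(\tfrac14\|v_{i+1}-v_{i-1}\|^2+\gamma_i\|v_i\|^2+\mu_i\<x_i,v_i\>\Big)+o(N^{-2}).$$
By \eqref{vel} and the definitions of $\mathfrak p,\mathfrak q,\mathfrak r$, the sum equals $-N^{-2}(H_A(k/N)+o(1))$, uniformly on $J$. Also $\big|N^2\|v_k\|^2-A_k^2\big|\le5\kappa^2A_k^2+o(1)$. With \eqref{HA} we conclude that
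\begin{equation}\label{phi}
\big|N^2\phi_k-\tfrac12A_k^2-\Theta(k/N)\big|\le3\kappa^2A_k^2+\sigma'+o(1)\qquad(k\in J).
\end{equation}

{\bf IV. The inequalities.} We claim that
\begin{equation}\label{claim}
Q_{j,k}\ge-C\sigma N^{-3}|j-k|\qquad\mbox{for all }j,k\in J.
\end{equation}
By \eqref{force}, the third component satisfies
\begin{equation}\label{vir}
-N^2\<\xi_k^{(3)},x_j^{(3)}-x_k^{(3)}\>=A_k^2+A_jA_kK''\Big(\frac{j-k}n\Big)+\OO\big(\|x_j^{(3)}-x_k^{(3)}\|\big).
\end{equation}
Let $I$ be the closed interval with endpoints $j/N$ and $k/N$.

\emph{Case 1: $I$ does not meet $(\frac78,T)$.} Between $j$ and $k$ the second component vanishes. The first has $v_i^{(1)}=o(N^{-1})$ and $\xi_i^{(1)}=\OO(N^{-2})$, so it contributes $o(N^{-3})|j-k|$ to $Q_{j,k}$. For the third, $A_i\le C\sigma$ and $\<\Gamma',\Gamma''\>=0$. So \eqref{vel} and \eqref{force} give
$$\|v_i^{(3)}\|\le C\sigma N^{-1},\qquad|\<\xi_i^{(3)}+\xi_{i+1}^{(3)},v_{i+1}^{(3)}\>|\le C\sigma N^{-3}.$$
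The second bound controls the contribution to $\phi_j-\phi_k$. By the first bound and $K''\ge-1$, the right hand side of \eqref{vir} is at least $A_k(A_k-A_j)-C\sigma|j-k|/N$. As $A_k\le C\sigma$ and $|A'|\le C$, \eqref{claim} follows.

\emph{Case 2: $I$ meets $(\frac78,T)$ and $|j-k|\le n/2$.} By the trapezoidal rule, $Q_{j,k}$ is a combination, with non-negative coefficients, of the numbers $\<\xi_{i+1}-\xi_i,v_{i'+1}\>$ with $\min(j,k)\le i,i'<\max(j,k)$. We show that these numbers are positive.

In this range $\tilde\mu_i=\mu_i$. By \eqref{xi} and \eqref{R},
$$\xi_{i+1}^{(1)}=-\frac{\kappa m}N\Delta_1\big(A(1-P)\big)_i-\bar\mu_i-\gamma_iv_i^{(1)}+o(N^{-2}).$$
Using \eqref{W}, \eqref{R} and $m\ge n$ for the first component, and the definition of the third, we get
\begin{gather*}
N^2|\xi_{i+1}^{(1)}-\xi_i^{(1)}|\le(12\theta^{-2}+C_0)\kappa A_k+o(1),\\
\big\|N^2(\xi_{i+1}^{(3)}-\xi_i^{(3)})+\theta^{-2}A_k\Gamma'''(i/n)\big\|\le C_0A_k+o(1).
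\end{gather*}
The second component contributes at most $(C_0\kappa^2A_k^2+o(1))N^{-3}$ in absolute value. Since $-\<\Gamma'''(u),\Gamma'(u')\>=K^{(4)}(u-u')$, relations \eqref{K} and \eqref{vel} give
$$N^3\<\xi_{i+1}-\xi_i,v_{i'+1}\>\ge\theta^{-2}A_k^2\big(1-C_0\kappa^2-C_0\theta^2\big)-o(1).$$
This is positive, because $A_k\ge A_*$. Thus $Q_{j,k}\ge0$.

\emph{Case 3: $I$ meets $(\frac78,T)$ and $|j-k|>n/2$.} We have
$$|x_j^{(1)}-x_k^{(1)}|\le\frac{2\kappa m}N(A_j+A_k)+\OO(N^{-1}),\qquad|x_j^{(2)}-x_k^{(2)}|\le\zeta,$$
and $\zeta\le\kappa A_k$ whenever $\xi_k^{(2)}\ne0$. By \eqref{force}, the first two components therefore contribute at most $C_0\kappa^2(A_j^2+A_k^2)+o(1)$ to $N^2\<\xi_k,x_j-x_k\>$. The error term in \eqref{vir} is $o(1)$. Now \eqref{phi}, \eqref{vir} and \eqref{K} give
\begin{align*}
N^2Q_{j,k}&\ge\big(\tfrac12-C_0\kappa^2\big)(A_j^2+A_k^2)-\tfrac23A_jA_k-C\sigma\frac{|j-k|}N-2\sigma'-o(1)\\
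&\ge\tfrac1{10}(A_j^2+A_k^2)-C\sigma\frac{|j-k|}N-2\sigma'-o(1).
\end{align*}
If $|j-k|\le N/8$, then $A_k\ge A_*$ and the first term absorbs $2\sigma'+o(1)$. Otherwise $2\sigma'+o(1)\le24\sigma|j-k|/N$. This completes the proof of \eqref{claim}.

\medskip
{\bf V. Conclusion.} The values $\phi_k$ vanish for $k\le k_-$ and are constant for finite $k\ge k_+$. By \eqref{phi}, $|\phi_{k_+}|\le C\sigma N^{-2}$. For finite $k$ we now subtract $\phi_{k_+}(\hat k-k_-)/(k_+-k_-)$ from $\phi_k$. Then (a) holds, and \eqref{claim} remains true with a larger $C$.

Next we extend \eqref{claim} to all indices, including $\infty$, with $|\hat\jmath-\hat k|$ in place of $|j-k|$. We always have $Q_{j,k}=Q_{\hat\jmath,k}$. If $k\notin J$, then $x_j^{(1)}\ge1$ gives
$$Q_{j,k}\ge\phi_j=Q_{\hat\jmath,\hat k}-\mu_{\hat k-1}(x_j^{(1)}-1).$$
The last term is $o(N^{-2})$ and vanishes unless $|\hat\jmath-\hat k|\ge N/10$, which proves the extension. Since $\sigma N^{-3}=\sigma(T+3)^3k_+^{-3}$ and $\sigma T^3\to0$ as $\sigma\to0$, we obtain (c) by taking $\sigma$ small.

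If $\xi_k^{(2)}=0$, then (d) follows from (c) with $j=\infty$. Otherwise $k/N\in[2,3]$, and we repeat Case 3 with $j=k_+$ and with $x\in S$ in place of $x_j$. This is allowed, because the only property of $x_j^{(2)}$ used there is that it lies in $[0,\zeta]$.

Property (b) holds for large $N$ by \eqref{force} and $m=o(N)$. For (e) take $k=\lfloor5N/2\rfloor$. Then $x_k^{(2)}=\zeta$, and \eqref{phi} gives $N^2\phi_k\ge\frac3{10}c_1^2-C\sigma\ge\zeta^2$ for small $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tdiv}]
{\bf I. Infinitely many excursions.} Let $k_1\ge2$ be given by Lemma \ref{lrep}. Apply Lemma \ref{lexc} successively, with tolerances $\nu_i$, to obtain intervals $J_i$ with right endpoints $M_i$. We require
$$\nu_1=1,\qquad\nu_{i+1}=\nu_iM_i^{-2},\qquad\min J_1\ge k_1,\qquad\min J_{i+1}>2M_i.$$
Consider the configuration in $\mathcal K$ that agrees with the $i$-th one on $J_i$ and has $x_k=\be_1$, $\phi_k=0$ at all other indices. By (a) and the linearity of \eqref{xi}, its vectors $\xi_k$ also agree with those of the $i$-th configuration, except on the other intervals. Put $[k]_i=\min(\max(k,k_1),2M_i)$. We claim that
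\begin{equation}\label{glue}
Q_{j,k}\ge-3\sum_{i\ge1}\nu_iM_i^{-3}\big|[j]_i-[k]_i\big|\qquad\mbox{for all }j,k.
\end{equation}
This follows from (c) unless $k\in J_i$ and $j\in J_{i'}$ with $i\ne i'$. In that case let $h=\min(i,i')$, let $x$ be the point of $S$ nearest to $x_j$, and write
$$Q_{j,k}=Q_{j,\infty}-\big(\phi_k+\<\xi_k,x-x_k\>\big)-\<\xi_k,x_j-x\>.$$
By (c), (d) and (b) respectively, each of the three terms, taken with its sign, is at least $-\nu_hM_h^{-2}$. Since $|[j]_h-[k]_h|\ge M_h$, we get \eqref{glue}.

\medskip
{\bf II. The function.} For each $i$ take the configuration of Lemma \ref{lrep} with $B=2M_i$, scaled so that its $Q_{j,k}$ are multiplied by $3\nu_iM_i^{-3}$. Its points have squared norm at most $C\nu_i$. Its values satisfy $0\le\phi_k\le\<\xi_k,x_k-x_\infty\>\le C\nu_i$. As $\sum\nu_i<+\infty$, the orthogonal sum of all these configurations and the one from step I is a bounded configuration in a separable Hilbert space. We embed this space in $\HH$. By \eqref{glue}, all its $Q_{j,k}$ are non-negative. Define
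$$f(x)=\frac1s\sup_{2\le k\le\infty}\big(\phi_k+\<\xi_k,x-x_k\>\big).$$
Then $sf(x_k)=\phi_k$ and $\xi_k\in s\partial f(x_k)$ for $2\le k\le\infty$. In particular $\min f=f(x_\infty)=0$, and $(x_k)$ is generated by \eqref{alg}. The function $f$ is convex, and it is Lipschitz because $(\xi_k)$ is bounded.

By (a) and (e), $\<x_k,\be_2\>$ takes each of the values $0$ and $\zeta$ infinitely often, so $(x_k)$ has no weak limit. The added values are non-negative, so (e) also gives $k^2f(x_k)\ge\zeta^2/s$ infinitely often.
\end{proof}

\section{Particular choices of $t_k$ and $\e_k$}\label{sec-part}

\begin{theorem}\label{tpart}
Under \eqref{T} and \eqref{A}, condition \eqref{Z} holds if $t_k-t_{k-1}\to a$ or if $t_k=ak+o(\sqrt k)$. If $t_0=1$ and the increments are independent and identically distributed in $(0,\frac12)$, then \eqref{T}, \eqref{A} and \eqref{Z} hold almost surely.
\end{theorem}

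\begin{proof}
Let $k\in[N,2N]$ and $1\le m\le N$. In the first case $\Delta_mt_k=\sum_{i=1}^m(d_{k+i}-d_{k-m+i})=o(m)$ uniformly for $m\le N/2$, while for $m>N/2$ the same bound follows from \eqref{A}. In the second case $\Delta_mt_k=o(\sqrt N)$ uniformly.

In the random case, $0<d_k<\frac12$ implies \eqref{T}, and the law of large numbers implies \eqref{A}. By Hoeffding's inequality, $|\Delta_mt_k|>2\sqrt{m\log N}$ has probability at most $2N^{-8}$. A union bound and the Borel--Cantelli lemma give $Z_N=\OO(N^{-1/2}\log N)$ almost surely.
\end{proof}

\begin{remark}
For the choice $t_k=ak+1$, $\e_k=c/k^p$ of \cite{L}, with $0<a<\frac12$, Theorems \ref{tconv} and \ref{tpart} give strong convergence to $x^*$ for every $p>0$. The case $p=2$ is the counterpart for \eqref{alg} of the results in \cite{Sh,LHX}. One may even take $\e_k\equiv0$, so under \eqref{Z} the second Tikhonov term is not needed for convergence to $x^*$.
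\end{remark}

\begin{proof}[Proof of Theorem \ref{tmodel}]
The derivative of $y\mapsto y^r\sin(y^{1-r})$ is $ry^{r-1}\sin(y^{1-r})+(1-r)\cos(y^{1-r})$, which is at most $1$ in absolute value. So $0<a-b\le d_k\le a+b<\frac12$ and \eqref{T} holds. Condition \eqref{A} is clear. Part (i) follows from Theorem \ref{tconv}(i) if $p<2$, and from Theorems \ref{tconv}(ii) and \ref{tpart} if $p\ge2$ and $r<\frac12$.

Let $r\ge\frac12$ and $m=\lceil N^r\rceil\ge\sqrt N$. For $k=\tau N$ with $\tau\in[1,2]$ we have, uniformly, $(k\pm m)^{1-r}=k^{1-r}\pm(1-r)\tau^{-r}+o(1)$. Therefore
$$\frac{\Delta_mt_k}m=-2b\tau^r\big(1-\cos((1-r)\tau^{-r})\big)\sin(k^{1-r})+o(1).$$
The factor in front of the sine is bounded away from zero, and the mean of $\sin^2(k^{1-r})$ over $[N,2N]$ tends to $\frac12$. So \eqref{Z} fails, and Theorem \ref{tdiv} gives (ii).
\end{proof}

\section{Conclusions, perspectives}\label{sec-concl}

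For $\e_k=c/k^p$, algorithm \eqref{alg} converges for all problems in Hilbert space and all sequences satisfying \eqref{T} and \eqref{A} exactly when $p<2$. In this sense the hypothesis $t_k^2\e_k\to+\infty$ of \cite{L} is sharp. For $p\ge2$, convergence depends on the fine structure of $(t_k)$, and \eqref{Z} is the precise requirement.

Our counterexamples are non-smooth and infinite-dimensional. We have not proved that \eqref{Z} remains necessary in a fixed finite dimension or for $f=0$. The endpoint cases $a=\frac12$ and $s=1/L$, and sequences for which $t_k/k$ has no positive limit, are also outside our criterion.

\appendix

\section{A recursive inequality}

\begin{lemma}\label{lrec}
Assume \eqref{T} and \eqref{A}. Let real numbers $E_k,e_k$ satisfy $E_{k+1}\le(1-\alpha_k)E_k+e_k$ for large $k$, and let $(\Lambda_k)$ be eventually positive and non-decreasing. Put $E_k^+=\max(E_k,0)$ and
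$$\rho_N=\max_{N\le i\le j\le2N}\sum_{k=i}^{j-1}e_k\ge0.$$
If $\rho_N=\OO(\Lambda_N)$, then $E_k^+=\OO(\Lambda_k)$. If $\rho_N=o(\Lambda_N)$, then $E_k^+=o(\Lambda_k)$.
\end{lemma}

\begin{proof}
Let $N=\lceil j/2\rceil$ and iterate the inequality from $N$ to $j$. The weights of the $e_k$ increase with $k$ and lie in $(0,1]$. By Abel summation, their weighted sum is at most $\rho_N$. By \eqref{basic} and \eqref{A}, the weight of $E_N$ is
$$\prod_{k=N}^{j-1}(1-\alpha_k)=\frac{t_{j-1}^2}{t_{N-1}^2}\prod_{k=N}^{j-1}\Big(1-\frac1{t_k}\Big)\longrightarrow2^{2-1/a}<1.$$
So there is $q<1$ with $E_j^+/\Lambda_j\le qE_N^+/\Lambda_N+\rho_N/\Lambda_N$ for large $j$. Induction gives the first claim, and taking upper limits gives the second.
\end{proof}

\section{Almost orthogonality of different time scales}

Condition \eqref{Z} controls one scale at a time, but there are about $\log N$ scales. The next proof shows that, because of \eqref{tv}, distant scales contribute in almost orthogonal directions.

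\begin{lemma}\label{lhaar}
Assume \eqref{T}, \eqref{A} and \eqref{Z}. If a sequence $(x_k)$ in $\HH$ satisfies $\|v_k\|=\OO(k^{-1})$, \eqref{diss} and \eqref{tv}, then it satisfies \eqref{work}.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ and let $\theta N/2<2^q\le\theta N$ with $q$ an integer. Each subinterval of $(N,2N]$ splits into at most $2/\theta$ intervals of length $2^q$ and a remainder, which contributes at most $C\theta$ to \eqref{work}. Put $b_k=d_k-a$ and $V_k=Nv_k$. It suffices to show, for fixed $\theta$, that $\mathbb E[bV]\to0$ uniformly over the intervals $I\subset(N,2N]$ of length $2^q$. Here $\mathbb E$ is the average over $I$, and we write $|\cdot|_2$ for the corresponding $L^2$ norm. Constants may now depend on $\theta$.

For a sequence $\varphi$ on $I$, let $\mathbb E_j\varphi$ be its average over the dyadic subintervals of length $2^j$. Let $\varphi^{[j]}=\mathbb E_j\varphi-\mathbb E_{j+1}\varphi$ for $0\le j<q$. These Haar components are orthogonal, so
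$$\mathbb E[bV]=\mathbb E[b]\,\mathbb E[V]+\sum_jS_j,\qquad S_j=\mathbb E[b^{[j]}V^{[j]}],$$
with $\sum_j|b^{[j]}|_2^2\le1$ and $\sum_j|V^{[j]}|_2^2\le C$. By \eqref{A}, $\mathbb E[b]\to0$. On a dyadic interval $(k-m,k+m]$ with $m=2^j$,
\begin{equation}\label{haar}
b^{[j]}=\pm\frac{\Delta_mt_k}{2m},\qquad V^{[j]}=\pm\frac{N\Delta_mx_k}{2m}.
\end{equation}
On such an interval, $\|\varphi^{[j]}\|$ is at most the total variation of $\varphi$ over the interval.

\emph{Diagonal terms.} The last observation, the Cauchy--Schwarz inequality and \eqref{diss} give $|V^{[j]}|_2^2\le C4^j/N$. Let $\omega\in(0,1)$ and $m=2^j\ge\omega\sqrt N$. By \eqref{basic},
$$(\Delta_mt_k)^2\le2(\Delta_mt_{k+l})^2+8\omega^2m^2\qquad\mbox{for }0\le l<\omega m.$$
Averaging over $l$ and over the centres $k$ in \eqref{haar}, we obtain $|b^{[j]}|_2^2\le2\omega^2+C\omega^{-3}Z_N$. Now $\|S_j\|\le|b^{[j]}|_2|V^{[j]}|_2$. Splitting the sum at $2^j=\omega\sqrt N$ gives
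$$\sum_j\|S_j\|^2\le C\omega^2+C\omega^{-3}Z_N.$$
As $\omega$ is arbitrary, \eqref{Z} implies $\sum_j\|S_j\|^2\to0$.

\emph{Cross terms.} Let $j<l$, let $z$ be any value of $V^{[l]}$, and put $\varphi_k=\<V_k,z\>$. This sequence is bounded by $C$. By \eqref{haar} and \eqref{tv}, its total variation on $I$ is at most $CN2^{-l}$. Hence
$$\mathbb E|\varphi^{[j]}|\le2^{j+1-q}\,CN2^{-l}\le C2^{j-l},\qquad\mbox{and so}\qquad|\varphi^{[j]}|_2^2\le C2^{j-l}.$$
It follows that $|\<S_j,z\>|=|\mathbb E[b^{[j]}\varphi^{[j]}]|\le C2^{(j-l)/2}|b^{[j]}|_2$. Averaging over $z$ against $b^{[l]}$, we get
$$|\<S_j,S_l\>|\le C2^{(j-l)/2}|b^{[j]}|_2|b^{[l]}|_2.$$

For an integer $K\ge1$, separate the pairs with $|j-l|\le K$ from the others. Then
$$\Big\|\sum_jS_j\Big\|^2\le(2K+1)\sum_j\|S_j\|^2+C2^{-K/2}.$$
Letting first $N\to\infty$ and then $K\to\infty$ proves the lemma.
\end{proof}

\section{A configuration with positive slack}

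We use the notation of Section \ref{sec-div}. The configuration below comes from a linear program in which one new constraint becomes active at each iteration.

\begin{lemma}\label{lrep}
Assume \eqref{T}, \eqref{A} and $sk^2\e_k\to\lambda<+\infty$. There are an integer $k_1\ge2$ and a constant $C$ such that, for every integer $B\ge k_1$, some configuration in a Euclidean space satisfies $\|x_k\|^2\le CB^3$ for $0\le k\le\infty$ and
$$Q_{j,k}\ge\big|[j]-[k]\big|\quad\mbox{for all }j,k,\qquad\mbox{where }[k]=\min(\max(k,k_1),B).$$
\end{lemma}

\begin{proof}
Let $(U_k)$ be the real sequence with $U_0=U_1=0$ for which $\xi_k=-1$ for all $k\ge2$. For this sequence put $X_k=U_k/k^2$ and $Y_k=\eta_k/t_{k-1}^2$. By \eqref{basic} and \eqref{eta}, $y_k=(1-t_k^{-1})U_k+(t_k-1)Y_k$ and
$$Y_{k+1}=(1-t_k^{-1})Y_k+t_k^{-1}(1-s\e_ky_k),\qquad U_{k+1}=(1-t_k^{-1})U_k+t_kY_{k+1}.$$
Hence, up to errors $o(1+|X_k|+|Y_k|)$,
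$$k(X_{k+1}-X_k)=-\Big(2+\frac1a\Big)X_k+aY_k,\qquad k(Y_{k+1}-Y_k)=\frac{1-\lambda X_k-Y_k}a.$$
The matrix of this system has negative trace and positive determinant. So, in a suitable Euclidean norm, the distance $u_k$ from $(X_k,Y_k)$ to the equilibrium satisfies $u_{k+1}\le(1-c/k)u_k+o(1/k)$ for some $c>0$, and tends to $0$. This gives
$$\frac{U_k}{k^2}\to X:=\Big(\frac{1+2a}{a^2}+\lambda\Big)^{-1},\qquad\frac{U_{k+1}-U_k}k=\frac{t_kY_{k+1}-U_k/t_k}{k}\to2X.$$
By \eqref{gm}, $\limsup k^2\mu_k\le a^{-2}+\lambda<X^{-1}$. Thus there are $c\in(0,1)$ and $k_1\ge2$ such that
$$U_l-U_j\ge cl(l-j),\qquad\mu_kU_l\le1-c,\qquad\gamma_l\le1\qquad\mbox{for }k\ge l\ge k_1,\ 0\le j<l.$$

For $l>k_1$ let $b=(U_{l-1}+U_l)/2$. Define a configuration in $\R$ by $x_k=U_k$ for $k<l$, $x_k=b$ for $l\le k\le\infty$, and $\phi_k=b-x_k$. Then $Q_{j,k}=(1+\xi_k)(x_k-x_j)$. By \eqref{xi},
$$1+\xi_k=0\quad(k<l),\qquad1+\xi_l=U_l-b\ge\frac{cl}2,\qquad1+\xi_k\ge c\quad(l<k\le\infty).$$
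Also $b-x_j\ge cl(l-j)/2$ for $j<l$. Divide the points by $l$ and the values by $l^2$. Then $|x_k|\le Cl$, all $Q_{j,k}$ are non-negative, and
$$Q_{j,l}\ge\frac{c^2}4(l-j),\qquad Q_{j,k}\ge\frac{c^2}2\cdot\frac{l-j}l\qquad(j<l<k\le\infty).$$

Take the orthogonal sum over $k_1<l\le2B$. Its points have squared norm at most $CB^3$. For $j<k$ it satisfies $Q_{j,k}\ge\frac{c^2}8([k]-[j])$. Indeed, for $k_1<k\le2B$ use the coordinate $l=k$; for $k>2B$ and $j<B$ use the coordinates $B<l\le2B$; in the remaining cases $[k]=[j]$. Rescale so that $Q_{j,k}\ge2([k]-[j])$ for $j<k$. Finally, replace $\phi_k$ by $\phi_k+[k]-B$. This adds $[j]-[k]$ to $Q_{j,k}$ and gives the stated bound for both orders of the indices.
\end{proof}

\end{document}
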